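# The Exact Efficiency Bound for Additive Models with Repeated Measures When Covariates May Be Linked Across Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one component of a partially linear additive model can be estimated from repeated measures. The usual variance formula and the associated oracle property were derived for covariates with pairwise joint densities. This excludes age at scheduled visits, lagged exposures and baseline covariates.

We find the exact asymptotic minimax risk, among all estimators, for Sobolev classes, Gaussian errors and a fixed number of visits. We assume that the covariates and their marginal densities are bounded, that there is no concurvity, and that no pair of covariates puts mass on a purely unrectifiable set of finite length. The constant is the value of a convex program on a graph that joins covariate values related by smooth curves. It is attained without knowledge of the design. If the curves have slope $\pm1$ and the nuisance classes are not too small, it is Pinsker's constant with the Green function of the graph as the variance.

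Under the same assumptions we give necessary and sufficient conditions for the usual formula, corrected for ties, and for the oracle property. Without the rectifiability assumption a minimax constant need not exist.

**Keywords:** Additive models; Generalized least squares; Green function; Minimax efficiency; Oracle property; Pinsker's constant; Rectifiability; Repeated measures

## 1 Introduction

We ask how much can be gained in nonparametric regression by using the correlation between repeated measurements on a subject.

With a single covariate the question has a well-known history. Lin and Carroll (2000) found that conventional kernel estimating equations do best when they ignore the correlation. Wang (2003) then constructed a kernel estimator that profits from it. Carroll et al. (2009a, 2009b) carried this gain over to additive and partially linear additive models. For subjects $i=1,\dots,n$ and visits $j=1,\dots,J$, their model is

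$$
Y_{ij}=Z_{ij}^\top\theta+\sum_{d=1}^D m_d(X_{idj})+\epsilon_{ij},\qquad \operatorname{cov}(\epsilon_{i1},\dots,\epsilon_{iJ})=\Sigma, \tag{1}
$$

where we absorb the intercept in $Z_{ij}$. Write $\Sigma^{-1}=(b_{jk})$, and let $p_{dj}$ be the density of $X_{idj}$. Their smooth backfitting estimator of $m_d(x)$ has variance proportional to

$$
\Big\{\sum_{j=1}^J b_{jj}\,p_{dj}(x)\Big\}^{-1}. \tag{2}
$$

They describe this as efficient. It is also Wang's variance for the problem in which the other components are known, so it expresses an oracle property.

Their theory requires a joint density for every pair $(X_{idj},X_{iek})$ of distinct covariate measurements. Many longitudinal covariates have none. Age at the second visit is age at the first plus a fixed gap. The current exposure at one visit is the lagged exposure at the next. A baseline covariate does not change at all.

Our purpose is to find the efficiency bound without joint densities. We work with integrated squared error, Sobolev classes and Gaussian errors, under Assumptions A1–A3 below: boundedness, absence of concurvity, and exclusion of one type of fractal design. The results are as follows.

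* The minimax risk has an exact constant. The joint law of the covariates enters only through the part that lies on smooth curves. Both the mass and the slopes of these curves matter (Theorem 1).
* Formula (2), corrected for ties, gives the bound if and only if a certain information matrix has no off-diagonal entries in the rows of the target component. Otherwise no estimator attains it. For slopes $\pm1$ and large enough nuisance classes, the correct variance is the diagonal of the inverse of that matrix (Proposition 1).
* The oracle property holds if and only if the matrix has no entries joining the target component to another one (Proposition 2). In a distributed lag model, the unknown components can cancel almost the whole gain from correlation.

The closest work for clustered data is Chen et al. (2008). They treat one covariate, do not require a within-cluster joint density, and prove a linear minimax property of a local linear smoother. Cheng et al. (2014) study efficiency for $\theta$.

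For independent observations, exact constants go back to Pinsker (1980); see Efromovich and Pinsker (1996) for heteroscedastic regression and Horowitz et al. (2006) for the oracle property in additive models. Recent results on additive models by Jirak et al. (2026) and Ferrere et al. (2026) assume a design density. Linton and Mammen (2008) use error correlation to improve estimation in a time series model with lagged covariates. We know of no published exact bound for (1) that covers shifted, lagged or nonlinearly related covariates.

That a linear minimax risk is a maximum of Bayes risks over prior covariance matrices is classical (Pilz 1986). Pathak et al. (2024) give a general version for random designs, up to constant factors. The difficulty here is to find the limit of that growing program. With joint densities, the backfitting operator is a multiplication operator plus a compact one, and the compact part is negligible. Without them the second part need not be compact, and it need not commute with smoothing, even asymptotically. We determine the joint limit of the two operations.

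Section 2 defines the information matrix of a design. Section 3 gives the estimator and the main results. Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Information Matrix and its Properties

### 2.1 The Setting

Subjects are independent and identically distributed, and we drop the index $i$ when possible. The numbers $J$, $D$ and $p=\dim\theta\ge0$ are fixed. Given the covariates, the errors have mean zero and a positive definite covariance matrix $\Sigma$.

The covariate $X_{dj}$ takes values in a compact interval $I_d$. Let $S$ be the *disjoint* union of $I_1,\dots,I_D$, so that $m=(m_1,\dots,m_D)$ is one function on $S$. Norms of functions are Lebesgue $L^2$ norms.

Fix an integer $\alpha\ge1$ and positive numbers $Q_0,\dots,Q_D$. The parameter set $\mathcal F$ consists of all $\theta\in\mathbb R^p$ and all $m$ with

$$
\int_{I_d}m_d=0,\qquad \|m_d\|^2\le Q_0,\qquad \|m_d^{(\alpha)}\|^2\le Q_d\qquad(d=1,\dots,D).
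$$

No boundary conditions are imposed. The target is $m_1$. Define

$$
R_n=\inf_{\widehat m_1}\ \sup_{\mathcal F}\ E\|\widehat m_1-m_1\|^2,
$$

computed for Gaussian errors independent of the covariates. The infimum is over all estimators, including those that know $\Sigma$ and the covariate law.

*Length* means one-dimensional Hausdorff measure. A planar set is *purely unrectifiable* if it meets every $C^1$ curve in a set of length zero.

**ASSUMPTIONS**

* **A1.** Each $X_{dj}$ has a bounded density $p_{dj}$, and each $Z_j$ is bounded.
* **A2.** There is $c>0$ such that, for all $\theta$ and all $f\in L^2(S)$ with $\int_{I_d}f_d=0$ for each $d$,
$$
\sum_jE\Big\{Z_j^\top\theta+\sum_df_d(X_{dj})\Big\}^2\ge c\,(|\theta|^2+\|f\|^2).
$$
* **A3.** No pair $(X_{dj},X_{ek})$ gives positive probability to a purely unrectifiable Borel set of finite length.

**Remark 1:** A2 excludes concurvity. It holds if the $D$ covariates at one visit have a density bounded away from zero on $I_1\times\dots\times I_D$ and $Z$ is not collinear with the centered additive functions. Given A1, Assumption A3 holds whenever each pair law is a mixture of a law with a density and laws on countably many $C^1$ curves.

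### 2.2 Links and Orbits

Let $\mu$ be the sum of the laws of all pairs $(X_{dj},X_{ek})$, including $(d,j)=(e,k)$. It is a measure on $S\times S$. Write $B(z,t)$ for the disc with center $z$ and radius $t$.

**Lemma 1.** *Under A1 and A3 there is a countable family $\mathcal T$ of $C^1$ diffeomorphisms between open subintervals of $S$ with the following properties. It contains the identity on the interior of each $I_d$, and is closed under inversion and composition. If $\mathcal L$ is the union of the graphs of its members, then $\mu\{B(z,t)\}=o(t)$ as $t\to0$, for $\mu$-almost every $z\notin\mathcal L$.*

We call the members of $\mathcal T$ *links*. The *orbit* of $x$ is the countable set $O(x)=\{Tx:T\in\mathcal T\}$. For $y=Tx$, the *slope* is $s(x,y)=T'(x)$.

Two links can have equal values and unequal derivatives only at countably many points. We discard these points and their orbits, and treat other null sets in the same way. The slope is then well defined, and $s(x,y)s(y,y')=s(x,y')$.

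For $x\in I_d$ and $y\in O(x)\cap I_e$, put

$$
a(x,y)=\sum_{j,k}b_{jk}\,p_{dj}(x)\Pr(X_{ek}=y\mid X_{dj}=x),\qquad
\mathcal A(x,y)=\frac{a(x,y)}{|s(x,y)|^{1/2}}. \tag{3}
$$

A change of variables gives $a(x,y)=|s(x,y)|\,a(y,x)$. Hence $\mathcal A$ is a symmetric matrix on each orbit. We call it the *information matrix*. Appendix A.2 shows that, under A1–A3, its spectrum on almost every orbit lies in a fixed compact subset of $(0,\infty)$. Its inverse $\mathcal G=\mathcal A^{-1}$ is the *Green function*. Define

$$
\gamma_d=\int_{I_d}\frac{dx}{\mathcal A(x,x)},\qquad \Gamma_d=\int_{I_d}\mathcal G(x,x)\,dx .
$$

If there are no ties between visits, $\gamma_d$ is the integral of (2). If distinct measurements have pairwise densities, $\mathcal A$ is diagonal and $\Gamma_d=\gamma_d$.

### 2.3 Frequencies

An oscillation with frequency $\omega$ near $x$ is carried by a link to one with frequency $\omega/|s(x,y)|$ near $y$. We therefore partition $S\times(0,\infty)$ into the classes

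$$
\big\{\big(y,\ \omega/|s(x,y)|\big):y\in O(x)\big\}.
$$

A *field* is a measurable real function $F(z,z')$ of two points in the same class that defines a bounded matrix on each class, with essentially bounded operator norm $\|F\|$. Products, transposes and matrix inequalities are taken class by class. The trace is

$$
\tau(F)=\frac1\pi\int_S\int_0^\infty F\{(x,\omega),(x,\omega)\}\,d\omega\,dx .
$$

The matrices $\mathcal A$ and $\mathcal G$ are fields that do not depend on $\omega$. Let $P_d$, $\Pi_M$ and $\Omega$ be diagonal, with entries $1(x\in I_d)$, $1(\omega\le M)$ and $\omega$. A field $C$ is *band-limited* if $C=\Pi_MC\Pi_M$ for some finite $M$.

## 3 Exact Minimax Efficiency

### 3.1 The Method

Consider estimators $\sum_{i,j}Y_{ij}\varphi_{ij}$, where the functions $\varphi_{ij}\in L^2(I_1)$ may depend on the observed covariates. Let $\widehat m_1^{\,*}$ be the one that minimizes

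$$
\sup_{\mathcal F}E\Big\{\Big\|\sum_{i,j}Y_{ij}\varphi_{ij}-m_1\Big\|^2\ \Big|\ \text{all covariates}\Big\}. \tag{4}
$$

The criterion is lower semicontinuous and strongly convex, so the minimizer exists and is unique. It uses $\Sigma$ and $\mathcal F$, but neither the covariate law nor the links.

### 3.2 Asymptotic Theory

Call a field $C$ *admissible* if it is band-limited and positive semidefinite, and $\tau(P_d\Omega^{2\alpha}C)\le Q_d$ for $d=1,\dots,D$. Define

$$
\Phi=\sup_{C\ \mathrm{admissible}}\ \tau\Big\{P_1\,C^{1/2}\big(I+C^{1/2}\mathcal A\,C^{1/2}\big)^{-1}C^{1/2}\Big\}. \tag{5}
$$

The objective is concave in $C$. It is the posterior variance of the first component when $C$ is the prior covariance and $\mathcal A$ is the information.

**Theorem 1.** *Under A1–A3, $0<\Phi<\infty$ and*

$$
\lim_{n\to\infty}n^{2\alpha/(2\alpha+1)}R_n=\Phi .
$$

*Moreover, for any errors with conditional mean zero and conditional covariance $\Sigma$,*

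$$
\limsup_{n\to\infty}\ n^{2\alpha/(2\alpha+1)}\sup_{\mathcal F}E\|\widehat m_1^{\,*}-m_1\|^2\le\Phi .
$$

In particular, $\Phi$ does not depend on the choice of $\mathcal T$.

**Remark 2:** The links need not be exact. Put $h=n^{-1/(2\alpha+1)}$. Suppose that each $X_{idj}$ is moved by at most $\delta_n=o(h)$, and that A1 and A2 hold uniformly for the perturbed designs. Then Theorem 1 holds with the constant of the unperturbed design. Deviations from a visit schedule that are small relative to the bandwidth therefore do not restore (2).

**Remark 3:** The matrix $\Sigma$ may be replaced by a uniformly consistent estimator $\widehat\Sigma$, computed from $o(n)$ subjects set aside and with eigenvalues confined to a compact subset of $(0,\infty)$. If $t^{-1}\Sigma\le\widehat\Sigma\le t\Sigma$, criterion (4) changes by at most a factor $t$, so its minimizer loses at most a factor $t^2$.

### 3.3 When the Usual Formula Holds

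Pinsker's constant for integrated variance $v$ is

$$
\mathcal P(v)=\{(2\alpha+1)Q_1\}^{1/(2\alpha+1)}\Big\{\frac{\alpha v}{\pi(\alpha+1)}\Big\}^{2\alpha/(2\alpha+1)} .
$$

The corresponding risk depends on $v$ and $n$ through $v/n$, so ratios of $v$ are ratios of required sample sizes. Say that the design has *unit slopes* if, for almost every $x$, $|s(x,y)|=1$ whenever $\mathcal A(x,y)\ne0$.

**Proposition 1.** *Under A1–A3, $\mathcal P(\gamma_1)\le\Phi\le\mathcal P(\Gamma_1)$. In addition:*

*(a) $\Phi=\mathcal P(\gamma_1)$ if and only if, for almost every $x\in I_1$, $\mathcal A(x,y)=0$ for all $y\neq x$.*

*(b) If the design has unit slopes and $Q_d/\Gamma_d\ge Q_1/\Gamma_1$ for every $d$, then $\Phi=\mathcal P(\Gamma_1)$.*

*(c) If $D=1$, then $\Phi=\mathcal P(\Gamma_1)$ if and only if the design has unit slopes.*

Ties, shifts and lags all have unit slope. For them, under the condition on the radii in (b), the reciprocal of a diagonal entry in (2) is replaced by a diagonal entry of the inverse.

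### 3.4 When the Oracle Property Holds

Let $\Phi^o$ be the minimax constant when $m_2,\dots,m_D$ are known. It is given by Theorem 1 with $D=1$.

**Proposition 2.** *Under A1–A3, $\Phi\ge\Phi^o$. Equality holds if and only if, for almost every $x\in I_1$, $\mathcal A(x,y)=0$ for all $y\notin I_1$.*

There is no restriction here on the slopes or on the positive radii $Q_d$.

### 3.5 When the Design is not Rectifiable

Assumption A3 cannot be omitted from Theorem 1.

**Proposition 3.** *Let $D=1$, $J=2$ and $p=0$, and let the errors have unit variances and correlation $\rho\ne0$. Consider the exchangeable laws on $[0,1]^2$ with uniform marginals, in the weak topology. All satisfy A1 and A2. For a dense $G_\delta$ set of them,*

$$
\liminf_n n^{2\alpha/(2\alpha+1)}R_n\le\mathcal P\Big(\frac{1-\rho^2}2\Big)<\mathcal P\Big(\frac12\Big)\le\limsup_n n^{2\alpha/(2\alpha+1)}R_n .
$$

The two constants correspond to Wang's variance and to working independence. For such a design, the full gain from correlation is available along one sequence of sample sizes, and none is available along another.

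## 4 Examples

In these examples $Z$ is an intercept and the errors have unit variances.

**A baseline covariate.** Let $D=1$ and $X_{11}=\dots=X_{1J}$, with density $p_{11}$ bounded away from zero and infinity. Orbits are single points, and $\mathcal A(x,x)=p_{11}(x)\sum_{j,k}b_{jk}$. This recovers the familiar variance for a cluster-level covariate.

**Age.** Let $D=1$ and $J=2$, with error correlation $\rho$. Entry age is uniform on $[0,L]$ for an integer $L$, and the second visit is one year later. Orbits are $\{x,x+1,\dots,x+L\}$ for $0<x<1$. The matrix $L(1-\rho^2)\mathcal A$ is tridiagonal, with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-\rho$. Thus $\Phi=\mathcal P(\Gamma_1)$ with $\Gamma_1=\operatorname{tr}\mathcal A^{-1}$.

Let $\Gamma^{\rm ind}=L(L+3)/2$ be the value for uncorrelated errors. Szegő's limit theorem gives

$$
\frac{\gamma_1}{\Gamma^{\rm ind}}=1-\rho^2,\qquad
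\lim_{L\to\infty}\frac{\Gamma_1}{\Gamma^{\rm ind}}=\frac{1-\rho^2}{2\pi}\int_0^{2\pi}\frac{dt}{1-\rho\cos t}=(1-\rho^2)^{1/2}.
$$

For a long age range, the true variance is the geometric mean of Wang's variance and the working independence variance. At $\rho=0.9$, formula (2) understates the required sample size by a factor of about 2.3. If $L=1$, then $\Gamma_1=\Gamma^{\rm ind}$, and correlation gives no first-order gain.

**Lagged exposures.** Let $X_{dj}=U_{j-d+1}$, where the $U$'s are independent and uniform on $[0,1]$. At each visit the $D$ covariates are independent. An orbit consists of one value repeated in each of the $D$ intervals, and

$$
\mathcal A=(\beta_{|d-e|})_{d,e=1}^D,\qquad \beta_r=\sum_jb_{j,j+r}.
$$

The oracle variance is $1/\beta_0$. By Proposition 2, the oracle property fails for every component if $D\ge2$ and $\beta_1\ne0$.

Take equal radii and relabel so that the target is the component with the largest $\Gamma_d$. Proposition 1(b) then applies. For AR(1) errors, $\mathcal A$ is tridiagonal and $\beta_1/\beta_0\to-\rho/(1+\rho^2)$ as $J\to\infty$. The ratio of the true variance to the oracle variance satisfies

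$$
\lim_{D\to\infty}\lim_{J\to\infty}\ \beta_0\max_d\Gamma_d=\frac{1+\rho^2}{1-\rho^2}.
$$

This is about 9.5 at $\rho=0.9$. It equals $\lim_J\beta_0/J$, which is the entire gain that (2) promises over independent errors.

**A link with slope two.** Let $D=1$ and $J=2$, with $X_{11}$ uniform on $[1,2]$ and $X_{12}=2X_{11}$. Orbits are pairs $\{x,2x\}$, so (5) is a program over $2\times2$ matrices. Here $\gamma_1=5(1-\rho^2)$ and $\Gamma_1=5$. For $\rho\ne0$, the constant lies strictly between $\mathcal P(\gamma_1)$ and $\mathcal P(\Gamma_1)$.

## 5 Discussion and Conclusions

Wang's gain comes from using the residuals at other visits to predict the error at the visit of interest. With a joint density, subjects seen near $x$ at one visit are spread out at the others, and errors in the fitted curves average away. With a link, those subjects appear together again near $Tx$. The estimation error there is of the same order as the error at $x$. The Green function accounts for this effect along the whole orbit. A slope other than $\pm1$ also changes the frequency, so that smoothness at one location carries information about another.

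Our results concern the additive components, with $J$ and $D$ fixed and a known common Sobolev order. The linear part does not affect the constant. We have not treated adaptation to unknown smoothness, or the further gains that may be available when the errors are not Gaussian.

## Appendix: Proofs and Complements

Throughout, $h=n^{-1/(2\alpha+1)}$, so that $(nh)^{-1}=h^{2\alpha}$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $n$. We also use $P_d$ for multiplication by the indicator of $I_d$ on $L^2(S)$.

The maps $(x,\omega)\mapsto(Tx,\omega/|T'(x)|)$ preserve Lebesgue measure. Hence the fields are the real elements of a von Neumann algebra on which $\tau$ is a faithful normal semifinite trace (Feldman and Moore 1977). Put $\|F\|_2^2=\tau(F^\top F)$.

We use the following standard facts (Takesaki 1979). Let $\mathfrak B$ be the von Neumann algebra with unit $\Pi_M$ generated by finitely many symmetric fields $F=\Pi_MF\Pi_M$.

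* Every contraction in $\mathfrak B$ is a $\|\cdot\|_2$-limit of polynomials in the generators that are themselves contractions. This is Kaplansky's density theorem.
* For every $C=\Pi_MC\Pi_M\ge0$ there is $C'\ge0$ in $\mathfrak B$ with $\tau(FC')=\tau(FC)$ for all $F\in\mathfrak B$. It is the conditional expectation of $C$.
* The set $\{N:\|N\|\le c,\ \|N\|_2\le c'\}$, in $\mathfrak B$ or among all fields, is weakly compact for the inner product of $\|\cdot\|_2$.

By taking real parts, all these elements can be chosen real. The use of limits of normalized traces follows the theory of Toeplitz forms (Grenander and Szegő 1958) and of local limits of graphs (Aldous and Lyons 2007). The localized test functions in Appendix A.2 are the wave packets of semiclassical analysis.

### A.1 Proof of Lemma 1

For a finite measure, the set

$$
E_k=\Big\{z:\limsup_{t\to0}\mu\{B(z,t)\}/t>1/k\Big\}
$$

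has finite length (Mattila 1995, Theorem 6.9). Choose countably many $C^1$ curves that cover the largest possible length of $E_k$. What remains of $E_k$ is purely unrectifiable, and is $\mu$-null by A3.

On a $C^1$ curve, the points with a horizontal tangent project to a Lebesgue null set on the vertical axis, by Sard's theorem in one dimension. They are $\mu$-null by A1. The same holds for vertical tangents. The rest of the curve is a countable union of graphs of diffeomorphisms.

Collect these maps over all $k$, add the identities, and take all inverses and finite compositions. The resulting graphs cover $\mu$-almost all of $\bigcup_kE_k$. ∎

### A.2 The Limit of the Gram Matrices

Define the operator $A$ on $L^2(S)$ by

$$
\langle f,Ag\rangle=\sum_{d,e,j,k}b_{jk}E\{f_d(X_{dj})g_e(X_{ek})\}=\int f(x)g(y)\,d\nu(x,y).
$$

The signed measure $\nu$ is symmetric and $|\nu|\lesssim\mu$. By A1 and the Cauchy–Schwarz inequality, the operators defined by restrictions of $\nu$ are uniformly bounded.

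The corresponding restrictions of $\mathcal A$ are also uniformly bounded. This follows from the Cauchy–Schwarz inequality and

$$
\mathcal A(x,y)^2=|a(x,y)|\,|a(y,x)|,\qquad \sum_y|a(x,y)|\lesssim1. \tag{A.1}
$$

Use the periodic Fourier basis on each $I_d$. Let $\Lambda$ multiply the coefficient of order $k$ by $2\pi|k|/|I_d|$. Fix $M<\infty$, and let $\Pi^h$ be the projection onto the frequencies with $0<h\Lambda\le M$. Put

$$
A_h=\Pi^hA\Pi^h,\qquad \mathcal A_M=\Pi_M\mathcal A\Pi_M,\qquad \tau_h=h\operatorname{tr}.
$$

Note that $\tau_h(\Pi^h)$ is bounded.

We say that a uniformly bounded tuple of matrices on the range of $\Pi^h$ *converges* to a tuple of fields if $\tau_h(q)\to\tau(q)$ for every noncommutative polynomial $q$ in the members of the tuple and their transposes. The units are $\Pi^h$ and $\Pi_M$. By the Weierstrass theorem, a convergent tuple stays convergent when we adjoin a continuous function of a symmetric matrix formed as such a polynomial.

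**Lemma 2.** *Under A1 and A3,*

$$
\mathbf g_h=(A_h,\ h\Lambda\Pi^h,\ P_1\Pi^h,\dots,P_D\Pi^h)\quad\text{converges to}\quad
\mathbf g=(\mathcal A_M,\ \Omega\Pi_M,\ P_1\Pi_M,\dots,P_D\Pi_M).
$$

*Proof.* Enumerate $\mathcal T$. Let $\mathcal L_R$ be the union of the graphs of the first $R$ links and their inverses. Let $A^R$ and $\mathcal A^R$ be the restrictions to $\mathcal L_R$.

*Step 1: the lemma holds for $A^R$ and $\mathcal A^R$.* For $\phi\in L^2(\mathbb R)$, put

$$
(J_{y,h}\phi)(u)=h^{-1/2}\phi\{(u-y)/h\}
$$

on the interval $I_d$ containing $y$, and zero elsewhere. Also put $\phi_s(t)=|s|^{-1/2}\phi(t/s)$ and $\widehat\phi(\omega)=\int e^{-i\omega t}\phi(t)dt$.

Fix $x$. Let $v=(v_y)_{y\in O(x)}$ have finitely many nonzero coordinates $v_y=\widehat{\phi^y}\in L^2(\mathbb R)$. Define

$$
\mathcal J_hv=\sum_yJ_{y,h}(\phi^y)_{s(x,y)}.
$$

For almost every $x$, the following hold as $h\to0$:

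$$
\begin{aligned}
&\langle\mathcal J_hv,\mathcal J_hv'\rangle\to(2\pi)^{-1}\sum_y\int\overline{v_y}\,v'_y\,d\omega,\\
&\big\|w(h\Lambda)\mathcal J_hv-\mathcal J_h\big(w(|\omega/s(x,y)|)\,v_y\big)_y\big\|\to0,\\
&\big\|A^R\mathcal J_hv-\mathcal J_h(\mathcal A^Rv)\big\|\to0 .
\end{aligned} \tag{A.2}
$$

Here $w(t)$ is $1(0<t\le M)$ or $t\,1(0<t\le M)$. All the operators are uniformly bounded, so it is enough to check (A.2) for $\phi^y\in C_c^\infty$.

The first line holds because distinct orbit points eventually give disjoint supports.

For the second, the Fourier coefficient of $J_{y,h}\phi$ at frequency $\xi$ is $(h/|I_d|)^{1/2}e^{-i\xi y}\widehat\phi(h\xi)$. Riemann sums therefore give, for $\phi,\chi\in C_c^\infty$,

$$
\|w(h\Lambda)J_{y,h}\phi-J_{y,h}\chi\|^2\to(2\pi)^{-1}\int|w(|\omega|)\widehat\phi-\widehat\chi|^2d\omega .
$$

Now let $\widehat\chi$ approximate $w(|\cdot|)\widehat\phi$ in $L^2$, and use $\widehat{\phi_s}(\omega)=|s|^{1/2}\widehat\phi(s\omega)$.

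For the third, split $\mathcal L_R$ into disjoint pieces of graphs. Then $A^Rf(u)=\sum_ra_r(u)f(T_ru)$ is a finite sum with bounded measurable coefficients. We may assume that every point of $O(x)$ is a Lebesgue point of every $a_r$, and is not an endpoint of the domain or range of any $T_r$. If $T_ry'=y$, then

$$
a_r\cdot(J_{y,h}\phi)\circ T_r-a_r(y')\,|s(y',y)|^{-1/2}J_{y',h}\,\phi_{s(y,y')}\to0\quad\text{in }L^2 .
$$

If $y$ is outside the range of $T_r$, that term is eventually zero. Summing over $r$, and using (3) and the chain rule, proves the third line.

Now let $\psi_x=h^{1/2}\Pi^h(\cdot,x)$, where $\Pi^h(\cdot,\cdot)$ is the kernel of the projection. Its norm is bounded uniformly in $x$ and $h$. For any matrix $F$ on the range of $\Pi^h$,

$$
\tau_h(F)=\int_S\langle\psi_x,F\psi_x\rangle\,dx .
$$

The same Riemann sum calculation gives $\psi_x-\mathcal J_hv\to0$, where $v_x=1(|\omega|\le M)$ and the other coordinates vanish.

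Apply (A.2) to each factor of a monomial in turn. The vectors remain finitely supported, and $P_d$ simply selects coordinates. It follows that $\langle\psi_x,F\psi_x\rangle$ tends to $\pi^{-1}$ times the integral over $\omega>0$ of the diagonal entry at $(x,\omega)$ of the corresponding field. Dominated convergence completes Step 1.

*Step 2: the remainder is small.* Partition $S\times S$ into rectangles $q$ with sides between $h/2$ and $h$. Let $f(x,y)$ be a trigonometric polynomial on each $I_d\times I_e$, with frequencies at most $M/h$ in each variable. Sobolev's inequality on each rectangle, followed by Parseval's identity, gives

$$
\sum_q\sup_q|f|^2\lesssim h^{-2}\sum_{|\kappa|\le2}h^{2|\kappa|}\|\partial^\kappa f\|^2\lesssim h^{-2}\|f\|^2 .
$$

Let $\nu_R$ be $\nu$ restricted to the complement of $\mathcal L_R$. The Hilbert–Schmidt norm of $\Pi^h(A-A^R)\Pi^h$ is the supremum of $|\int f\,d\nu_R|$ over such $f$ with $\|f\|=1$. Hence

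$$
h\|\Pi^h(A-A^R)\Pi^h\|_{HS}^2\lesssim h^{-1}\sum_q|\nu_R|(q)^2\lesssim\int_{\mathcal L_R^c}\frac{\mu\{B(z,2h)\}}h\,d\mu(z).
$$

The integrand is bounded by A1. Off $\mathcal L$ it tends to zero $\mu$-almost everywhere, by Lemma 1. The upper limit is therefore $\lesssim\mu(\mathcal L\setminus\mathcal L_R)$. By (A.1), the same bound holds for $\|\Pi_M(\mathcal A-\mathcal A^R)\Pi_M\|_2^2$. The constants do not depend on $R$.

On sets bounded in operator norm, the normalized trace of a monomial is Lipschitz in each factor for the normalized Hilbert–Schmidt norm. Letting $R\to\infty$ proves the lemma. ∎

By A2, the spectrum of $A_h$ lies in a compact interval of $(0,\infty)$ that depends on neither $h$ nor $M$. Lemma 2 and faithfulness of $\tau$ put the spectrum of $\mathcal A_M$ in the same interval. Letting $M\to\infty$ gives the claim about $\mathcal A$ made in Section 2.2.

### A.3 Approximation and Duality

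Let $\mathfrak B_M$ be the von Neumann algebra generated by $\mathbf g$.

**Lemma 3.** *For every real contraction $V\in\mathfrak B_M$ there are real matrices $V_h$ with $\|V_h\|\le1$ such that $(\mathbf g_h,V_h)$ converges to $(\mathbf g,V)$.*

*Proof.* Choose real polynomials $q_r$ with $\|q_r(\mathbf g)\|\le1$ and $\|q_r(\mathbf g)-V\|_2\to0$. Obtain $V_{r,h}$ from $q_r(\mathbf g_h)$ by reducing its singular values above one to one. This is the operation $F\mapsto u(FF^\top)F$ with the continuous function $u(t)=\min(1,t^{-1/2})$.

The operation leaves $q_r(\mathbf g)$ unchanged, so $(\mathbf g_h,V_{r,h})$ converges to $(\mathbf g,q_r(\mathbf g))$. As $r\to\infty$, the traces of monomials in the latter tuple tend to those in $(\mathbf g,V)$. A diagonal choice $r=r(h)$ finishes the proof. ∎

We now allow $M=\infty$, with $\Pi_\infty=I$ and $\mathfrak B_\infty$ the set of all fields. Let $\mathcal G_M$ be the inverse of $\mathcal A_M$ on the range of $\Pi_M$, and write $P=P_1\Pi_M$. Denote the objective in (5) by $\Psi(C)$.

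For $N=\Pi_MN\Pi_M$ and band-limited $C=\Pi_MC\Pi_M\ge0$, put

$$
r_M(N,C)=\tau(N\mathcal G_MN^\top)+\tau\{(P-N)C(P-N)^\top\},\qquad N_C=PC(C+\mathcal G_M)^{-1}.
$$

Completing the square and applying the Woodbury identity gives

$$
r_M(N,C)=\Psi(C)+\tau\{(N-N_C)(C+\mathcal G_M)(N-N_C)^\top\}. \tag{A.3}
$$

For numbers $\lambda_d\ge0$, put $W=\sum_d\lambda_d^{1/2}P_d\Omega^\alpha$. Call $(N,\lambda)$ *feasible* if $E=P-N$ satisfies $E^\top E\le W^2$ on finitely supported vectors. By (A.3), every feasible pair for $M=\infty$ satisfies

$$
\Phi\le\tau(N\mathcal GN^\top)+\sum_d\lambda_dQ_d . \tag{A.4}
$$

The choice $N=P_1\Pi_1$, $\lambda=(1,0,\dots,0)$ shows that $\Phi<\infty$.

**Lemma 4.** *There is a constant $c_1$ such that, for every $M\le\infty$, some feasible pair with $N\in\mathfrak B_M$ and $\|N\|\le c_1$ satisfies*

$$
\tau(N\mathcal G_MN^\top)+\sum_d\lambda_dQ_d\le\Phi . \tag{A.5}
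$$

*Proof.* Let $C\in\mathfrak B_M$ be admissible. Since $N_C=P-P\mathcal G_M(C+\mathcal G_M)^{-1}$, we have $\|N_C\|\le c_1=1+\|\mathcal A\|\|\mathcal G\|$. Also $\|N_C\|_2^2\le\|\mathcal A\|\Phi$ by (A.3). Let $\mathcal N$ be the convex, weakly compact subset of $\mathfrak B_M$ defined by these two bounds.

The function $r_M$ is convex and weakly lower semicontinuous in $N\in\mathcal N$, and affine in $C$. For such a function, the minimum over a compact convex set and the supremum over a convex set can be interchanged (Fan 1953). Hence some $N\in\mathcal N$ satisfies

$$
\tau(N\mathcal G_MN^\top)+b\le\Phi,\qquad b=\sup\{\tau(E^\top EC):C\in\mathfrak B_M\text{ admissible}\}.
$$

The program defining $b$ has $D$ linear constraints, and $C=0$ satisfies them strictly. It therefore has Lagrange multipliers $\lambda_d\ge0$ such that

$$
\tau\{(E^\top E-W^2)C\}\le b-\sum_d\lambda_dQ_d
$$

for all band-limited $C\ge0$ in $\mathfrak B_M$. Taking $C=0$ gives $\sum_d\lambda_dQ_d\le b$, and hence (A.5). Rescaling $C$ shows that the left side is never positive. Thus $E^\top E\le W^2$. ∎

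### A.4 Proof of Theorem 1

Positivity of $\Phi$ follows from the lower bound in Proposition 1, whose proof does not use the theorem.

#### A.4.1 The lower bound

Let $C=\Pi_MC\Pi_M$ be admissible, with $M<\infty$. Its conditional expectation $C'$ onto $\mathfrak B_M$ is also admissible, and $N_{C'}\in\mathfrak B_M$. By (A.3),

$$
\Psi(C)\le r_M(N_{C'},C)=r_M(N_{C'},C')=\Psi(C').
$$

We may thus assume that $C\in\mathfrak B_M$. Apply Lemma 3 to a multiple of $C^{1/2}$. This gives uniformly bounded matrices $C_h\ge0$ such that $(\mathbf g_h,C_h)$ converges to $(\mathbf g,C)$.

Fix $0<\eta<1$. Put $\theta=0$, and give $m$ the centered Gaussian prior on the range of $\Pi^h$ with covariance $(1-\eta)C_h/n$. Then

$$
E\|m_d^{(\alpha)}\|^2=(1-\eta)\,\tau_h\{P_d(h\Lambda)^{2\alpha}C_h\}\le(1-\eta)Q_d+o(1),\qquad E\|m\|^2=O(h^{2\alpha}).
$$

The covariance operators of $m_d^{(\alpha)}$ and $m_d$ have norm $O(h)$. By Gaussian concentration, the prior probability of leaving $\mathcal F$ is $O(e^{-c/h})$ for some $c>0$.

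Estimators may be restricted to the ball $\|\widehat m_1\|^2\le Q_0$. By the Cauchy–Schwarz inequality, parameters outside $\mathcal F$ then contribute $o(h^{2\alpha})$ to their Bayes risk. So $R_n$ is at least the minimal Bayes risk minus $o(h^{2\alpha})$.

Given the covariates, we have a Gaussian linear model with information $n\widehat A_h$, where $E\widehat A_h=A_h$. The minimal Bayes risk is

$$
\frac{1-\eta}n\,E\operatorname{tr}\Big[P_1C_h^{1/2}\big\{I+(1-\eta)C_h^{1/2}\widehat A_hC_h^{1/2}\big\}^{-1}C_h^{1/2}\Big].
$$

The matrix inverse is convex and decreasing. By Jensen's inequality, this is at least

$$
(1-\eta)h^{2\alpha}\,\tau_h\Big[P_1C_h^{1/2}\big(I+C_h^{1/2}A_hC_h^{1/2}\big)^{-1}C_h^{1/2}\Big]=(1-\eta)h^{2\alpha}\{\Psi(C)+o(1)\}.
$$

Let $\eta\to0$ and take the supremum over $C$. We obtain $\liminf h^{-2\alpha}R_n\ge\Phi$.

#### A.4.2 The upper bound

It is enough to bound the expectation of (4) for one linear estimator, which may depend on the design law.

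*The filter.* Fix $M<\infty$ and take $(N,\lambda)$ from Lemma 4. Since $E^\top E\le W^2$, we can write $E=VW$ with a contraction $V\in\mathfrak B_M$. Any weak limit point of $E(W+t)^{-1}$ as $t\downarrow0$ will do.

Take $V_h$ from Lemma 3 and put $W_h=\sum_d\lambda_d^{1/2}P_d(h\Lambda)^\alpha\Pi^h$. Obtain $E_h$ from $V_hW_h$ by reducing its singular values above $1+c_1$ to that value. Then

$$
E_h^\top E_h\le W_h^2,\qquad \|E_h\|\le1+c_1 .
$$

Because $\|E\|\le1+c_1$, the tuple $(\mathbf g_h,E_h)$ converges to $(\mathbf g,E)$. With $N_h=P_1\Pi^h-E_h$, it follows that

$$
\tau_h(N_hA_h^{-1}N_h^\top)\to\tau(N\mathcal G_MN^\top). \tag{A.6}
$$

*The sieve.* Let $\mathcal U$ consist of the functions that are mean-zero polynomials of degree at most $\alpha$ on each $I_d$. Using Bernoulli polynomials to match boundary values, write $m=u+g$, where $u\in\mathcal U$ and each $g_d$ is a periodic Sobolev function. The derivative $g_d^{(\alpha)}$ is $m_d^{(\alpha)}$ minus its mean, so $\|g_d^{(\alpha)}\|^2\le Q_d$. With $\delta=h/M$, the remainder $r=g-\Pi^hg$ satisfies

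$$
\|r\|^2+\delta^2\|r'\|^2\le2\delta^{2\alpha}\sum_{d=1}^DQ_d . \tag{A.7}
$$

Let $\mathcal V$ be the sum of $\mathcal U$ and the range of $\Pi^h$. We claim that $\|f\|_\infty^2\lesssim h^{-1}\|f\|^2$ on $\mathcal V$. This is clear on the range of $\Pi^h$.

On one interval, an element of the orthogonal complement $(I-\Pi^h)\mathcal U$ has Fourier coefficients $\sum_{l=1}^\alpha t_l\{K/(ik)\}^l$ for $|k|>K$, where $K\asymp1/h$ is the largest order retained by $\Pi^h$. Its squared norm is $\gtrsim K|t|^2$, by Riemann sums over $K<k\le2K$ and linear independence of the powers. Its supremum norm is $\lesssim K|t|$; for $l=1$ this uses the uniform boundedness of the tails of $\sum_k\sin(kx)/k$. The claim follows.

Let $H$ and $\widehat H$ be the population and empirical generalized least squares Gram matrices on $\mathbb R^p\oplus\mathcal V$. By A1 and A2, $H$ and $H^{-1}$ are bounded uniformly in $h$ and $M$.

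Partition $S$ into cells with lengths between $\delta/2$ and $\delta$. Let $\mathcal E_n$ be the event that $\|\widehat H-H\|\le1/\log n$ and that every cell contains at most $c_2n\delta$ covariate values. Here $c_2$ is a large constant that does not depend on $M$.

The summands of $\widehat H$ are positive semidefinite with norm $O(1/h)$ and bounded mean. The matrix Bernstein inequality (Tropp 2012) and the binomial Chernoff bound give

$$
\Pr(\mathcal E_n^c)\lesssim h^{-1}\exp(-cnh/\log^2n)=o(h^{2\alpha}).
$$

On $\mathcal E_n^c$ we use the estimator zero, whose loss is at most $Q_0$.

On $\mathcal E_n$, let $\widetilde m$ be the function part of the generalized least squares fit on $\mathbb R^p\oplus\mathcal V$. In each cell, $\sup r^2\lesssim\delta^{-1}\int r^2+\delta\int(r')^2$. By (A.7), the empirical norm of $r$ is therefore $\lesssim\delta^\alpha$, uniformly over $\mathcal F$. Least squares is a projection in the empirical norm, so

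$$
E(\widetilde m\mid\text{covariates})=u+\Pi^hg+e,\qquad \|e\|\lesssim\delta^\alpha,
$$

with a constant that does not depend on $M$.

*The estimator.* Extend $E_h$ to $\mathcal V$ by $\overline E=E_h\Pi^h+P_1(I-\Pi^h)$. Let $\Xi$ be the orthogonal projection onto $\overline E\,\mathcal U$. Its rank is at most $\alpha D$. Our estimator is the restriction to $I_1$ of

$$
P_1\widetilde m-(I-\Xi)\overline E\,\widetilde m=(N_h\Pi^h+\Xi\overline E)\,\widetilde m .
$$

Since $(I-\Xi)\overline Eu=0$, its conditional bias has norm at most

$$
\|W_hg\|+c_3\delta^\alpha\le h^\alpha\Big\{\Big(\sum_d\lambda_dQ_d\Big)^{1/2}+c_3M^{-\alpha}\Big\},
$$

where $c_3$ does not depend on $M$.

The conditional covariance of the fit is $(n\widehat H)^{-1}\le\{1+o(1)\}(nH)^{-1}$. The operator $\Xi\overline E$ has bounded rank and norm. So does $\Pi^hH^{-1}\Pi^h-A_h^{-1}$, by the block inversion formula. By (A.6), the integrated conditional variance is at most

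$$
\frac{1+o(1)}n\big\{\operatorname{tr}(N_hA_h^{-1}N_h^\top)+O(1)\big\}=h^{2\alpha}\{\tau(N\mathcal G_MN^\top)+o(1)\}.
$$

Adding the squared bias and using (A.5), we find

$$
\limsup_nh^{-2\alpha}\sup_{\mathcal F}E\|\widehat m_1^{\,*}-m_1\|^2\le\Phi+2c_3\Phi^{1/2}M^{-\alpha}+c_3^2M^{-2\alpha}.
$$

Only the first two conditional moments of the errors were used. Letting $M\to\infty$ completes the proof. ∎

#### A.4.3 Perturbed designs

The proof used the design only through A1, A2 and the conclusion of Lemma 2. Suppose that $X$ has a bounded density and $|X'-X|\le\delta_n$, with both in the same $I_d$. For $f$ in the range of $\Pi^h$,

$$
E|f(X')-f(X)|^2\le\delta_n\,E\int_{|t-X|\le\delta_n}f'(t)^2dt\lesssim(\delta_n/h)^2\|f\|^2 .
$$

Thus $A_h$ changes by $o(1)$ in operator norm, and its limit is unchanged. This proves Remark 2.

### A.5 Proof of Proposition 1

For $v>0$ let $w(\omega)=\{1-(\omega/\omega_0)^\alpha\}_+$ and $k=w/(1-w)$. Choose $\omega_0$ so that $(v/\pi)\int_0^\infty\omega^{2\alpha}k\,d\omega=Q_1$. Direct integration gives Pinsker's identities

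$$
\mathcal P(v)=\frac v\pi\int_0^\infty w\,d\omega=\frac v\pi\int_0^\infty w^2d\omega+\omega_0^{-2\alpha}Q_1 . \tag{A.8}
$$

Write $k_t=\min(k,t)$.

*The upper bound.* Take $v=\Gamma_1$, $N=P_1w(\Omega)$ and $\lambda=(\omega_0^{-2\alpha},0,\dots,0)$. This pair is feasible. By (A.4) and (A.8), $\Phi\le\mathcal P(\Gamma_1)$.

*The lower bound and (a).* Take $v=\gamma_1$. Let $C$ be diagonal, equal to $k_t(\omega)/\mathcal A(x,x)$ on $I_1$ and to $\eta\,1(\omega\le1)$ elsewhere. For a small fixed $\eta>0$, it is admissible for all $t$.

Let $F_t$ be $\mathcal A+C^{-1}$ restricted to the support of $C$. Then $\Psi(C)=\tau(P_1F_t^{-1})$. For distinct $z,z'$ in that support,

$$
F_t^{-1}(z,z)\ge\frac1{F_t(z,z)},\qquad
F_t^{-1}(z,z)\ge\Big\{F_t(z,z)-\frac{\mathcal A(z,z')^2}{F_t(z',z')}\Big\}^{-1}.
$$

For $x\in I_1$, the first bound increases to $w(\omega)/\mathcal A(x,x)$ as $t\to\infty$. Monotone convergence and (A.8) give $\Phi\ge\mathcal P(\gamma_1)$.

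Suppose that, for a set of $x\in I_1$ of positive measure, $\mathcal A(x,y)\ne0$ for some $y\ne x$. For all small $\omega$, both $(x,\omega)$ and $(y,\omega/|s(x,y)|)$ lie in the support of $C$. The second bound then has a strictly larger limit on a set of positive measure. Hence $\Phi>\mathcal P(\gamma_1)$. If there are no such entries, then $\Gamma_1=\gamma_1$ and the two bounds coincide.

*Part (b).* With unit slopes, $\mathcal A$ and $\mathcal G$ commute with functions of $\Omega$. Take $v=\Gamma_1$ and $C=k_t(\Omega)\mathcal G$. Then

$$
\tau(P_d\Omega^{2\alpha}C)\le Q_1\Gamma_d/\Gamma_1\le Q_d,\qquad
\Psi(C)=\frac{\Gamma_1}\pi\int_0^\infty\frac{k_t}{1+k_t}\,d\omega\to\mathcal P(\Gamma_1).
$$

*Part (c).* Sufficiency is (b). Suppose that $D=1$ and the slopes are not unit. Take $v=\Gamma_1$ and $E_0=I-w(\Omega)$. The function $w$ is strictly decreasing near zero, so $E_0$ does not commute with $\mathcal A$, nor therefore with $\mathcal G$. For large $M$, the antisymmetric field

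$$
K=\Pi_M(E_0\mathcal G-\mathcal GE_0)\Pi_M
$$

is nonzero.

The field $e^{tK}$ is orthogonal. Hence $N_t=I-e^{tK}E_0$ is feasible for every real $t$, with $\lambda_1=\omega_0^{-2\alpha}$. Since $\tau(KE_0\mathcal GE_0)=0$,

$$
\frac d{dt}\tau(N_t\mathcal GN_t^\top)\Big|_{t=0}=-2\tau\{KE_0\mathcal G(I-E_0)\}=\tau(K^\top K)>0 .
$$

Taking a small negative $t$ in (A.4) gives $\Phi<\mathcal P(\Gamma_1)$. ∎

### A.6 Proof of Proposition 2

The oracle problem has information matrix $P_1\mathcal AP_1$. Thus $\Phi^o$ is the supremum in (5) over admissible $C=P_1CP_1$, and $\Phi^o\le\Phi$.

Let $\mathcal G^o$ be the inverse of $P_1\mathcal AP_1$ on the range of $P_1$, and put $\Delta=P_1\mathcal GP_1-\mathcal G^o$. By the Schur complement formula, $\Delta\ge0$, with equality if and only if $P_1\mathcal A(I-P_1)=0$. It remains to show that $\Phi=\Phi^o$ exactly when $\Delta=0$.

Suppose that $\Delta=0$. Apply Lemma 4 with $M=\infty$ to the oracle problem. The resulting pair is feasible in the full problem with $\lambda_2=\dots=\lambda_D=0$. Then (A.4) gives $\Phi\le\Phi^o$.

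Conversely, suppose that $\Phi=\Phi^o$. Take $(N,\lambda)$ from Lemma 4 for the full problem, with $M=\infty$. For admissible $C=P_1CP_1$, (A.3) and (A.5) give

$$
\Psi(C)\le\tau(N\mathcal GN^\top)+\lambda_1Q_1\le\Phi-\sum_{d\ge2}\lambda_dQ_d .
$$

Hence $\lambda_d=0$ for $d\ge2$. Feasibility now forces $E(I-P_1)=0$, that is, $N=NP_1$.

The pair $(P_1N,\lambda_1)$ is feasible in the oracle problem. By (A.4) for that problem,

$$
\Phi^o\le\tau(N\mathcal G^oN^\top)+\lambda_1Q_1\le\Phi-\tau(N\Delta N^\top).
$$

Therefore $N\Delta=0$, which is the same as $E\Delta=\Delta$.

Identify the class of $(x,\omega)$ with $O(x)$, and let $E_\omega$ be the matrix of $E$ on it. Write $\mathbf e_y$ for the coordinate vector at $y$. For almost every $x$ there is a sequence $\omega\to0$ along which

$$
E_\omega\Delta=\Delta,\qquad \|E_\omega\|\le1+c_1,\qquad \|E_\omega\mathbf e_y\|^2\le\lambda_1|\omega/s(x,y)|^{2\alpha}\quad\text{for all }y\in O(x).
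$$

The last two properties imply that $E_\omega\to0$ strongly. The matrix $\Delta$ does not depend on $\omega$, so $\Delta=0$. ∎

### A.7 Proof of Proposition 3

The designs form a compact metric space under the Wasserstein distance.

We first show that $R_n$ is continuous on this space for fixed $n$. Couple two designs $X$ and $X'$. An estimator for the second gives a randomized estimator for the first: draw each $X_i'$ given $X_i$ from the coupling, and keep the responses.

The class $\mathcal F$ is bounded in the first-order Sobolev norm, so $|m(x)-m(x')|^2\lesssim|x-x'|$. The simulated and genuine data therefore have Kullback–Leibler divergence $\lesssim nE|X-X'|$, uniformly over $\mathcal F$. The loss may be taken to be at most $4Q_0$, and it is convex, so randomization does not help. Continuity follows from Pinsker's inequality and symmetry.

Next fix a design and a fine partition of $[0,1]$ into equal intervals. Let $\pi_{rs}=\pi_{sr}$ be the masses of the resulting squares. We construct two designs with these same masses.

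* Spread $\pi_{rs}$ uniformly over its square. This design has a density, so its constant is $\mathcal P\{(1-\rho^2)/2\}$.
* Split interval $r$ into subintervals $I_{rs}$ of lengths $\pi_{rs}$. Let $T$ translate $I_{rs}$ onto $I_{sr}$ when $r\ne s$, and exchange the two halves of $I_{rr}$. Put $X_{12}=T(X_{11})$. The orbits are pairs, the slopes are one, and $\mathcal A=2\Sigma^{-1}$. By Proposition 1(b), the constant is $\mathcal P(1/2)$.

Both types of design are thus dense. For each $l$, consider the designs for which some $n\ge l$ has normalized risk below $\mathcal P\{(1-\rho^2)/2\}+1/l$. This set is open by continuity and dense by Theorem 1. The same holds for the designs for which some $n\ge l$ has normalized risk above $\mathcal P(1/2)-1/l$. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. ∎
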